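# One Coin per Block: A Short Privacy Proof for Personalized Population Division

Claude

*Autonomous unpublished manuscript*

***Abstract*—Population division lets a server monitor an infinite stream while each user keeps her own privacy window and budget. The main guarantee of Du et al. for PLDP-IDS is that its mechanisms PLPD⁺ and PLPA⁺ satisfy personalized w-event local differential privacy. Existing proofs use a chain of intermediate streams, or appeal to composition and post-processing. We give a self-contained proof that needs none of these tools and computes no likelihood ratio. A run on one stream is generated with a few biased coins, and when all of them land heads it is a run on the neighboring stream. The proof requires that a user's number of budget shares, multiplied by the recycling period, be at least her window size. This always holds for the budget rule that Du et al. analyze. It holds for the rule in their pseudocode when the period is an integer or is rounded up. With that rule and a period rounded down, we show that the guarantee against the server can fail.**

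***Index Terms*—local differential privacy, data stream, personalized privacy, coupling.**

## I. Introduction

Under Local Differential Privacy (LDP), users randomize their values before a server sees them. On an infinite stream, w-event privacy limits what is revealed about any $w$ consecutive values [3], [4]. In the PLDP-IDS framework of Du et al. [1], each user $u_i$ chooses her own window $w_i$ and budget $\epsilon_i$. Its main guarantee, Theorem V.3 of [1], is that the mechanisms PLPD⁺ and PLPA⁺ meet all these requirements at once.

The intuition is that a user reports rarely. The difficulty in a proof is feedback. One report affects whether the server publishes, which affects who is sampled later, including the same user. The usual remedy is to follow the probability of the whole transcript through the interaction, either directly or inside a composition theorem.

We instead exhibit one event, decided before the interaction starts, on which the user behaves exactly as if she held the other stream.

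**Example 1.** *A driver is in zone 0 or zone 1 and names the correct zone with probability 2/3. She wants to protect four consecutive slots, and is asked at most once in the first two and at most once in the last two. Suppose she stays in zone 1. She tosses a fair coin for each pair of slots. On heads she answers as a driver in zone 0 would, and on tails she answers "1". Each answer is then "1" with probability $\frac12\cdot\frac13+\frac12=\frac23$, as required. With probability 1/4 both coins are heads, and she behaves throughout like a driver in zone 0. So every event is at least a quarter as likely for her as for that driver, however the server chooses when to ask.*

**Contributions.**

- We prove the privacy guarantee of PLPD⁺ and PLPA⁺ in this way in Section IV, under the condition on shares stated in the abstract. The same proof covers the basic mechanisms PLPD and PLPA (Theorem IV.2 of [1]). It protects the server's entire view and allows any pure LDP randomizer.
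- We settle two side questions in Section V. The supply of users suffices when the period is at most its nominal value, and the condition on shares cannot be dropped. The privacy proof uses neither fact.

We do not treat the running-time and error bounds of [1].

## II. Related Work

### A. Privacy Proofs for Data Streams

Kellaris et al. [3] introduce w-event privacy, together with the distribution and absorption schedules. Ren et al. [4] carry these to the local model, where they divide and recycle users.

Du et al. [1] add personal windows and budgets, and prove privacy through four lemmas. Lemma IX.4 counts the users consumed in a window, separately for each schedule. Lemma IX.1 factors a likelihood ratio over three parts of the stream. Lemma IX.2 passes to shorter windows, and Lemma IX.3 passes to longer ones through a chain of intermediate streams.

The shortest earlier argument we know is in a later version of that paper [2, Theorem IV.2]. It bounds the number of a user's reports in her window, invokes sequential composition and post-processing, and defers details to an appendix. We compare with its main text. Because report times depend on earlier answers, composition is needed in its adaptive form, whose usual proof factors the likelihood ratio of the transcript (see [5, Section 3]).

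We share with [1] and [2] the observation that a user's reports are far apart. The simplification lies in everything after that observation, as Table I shows.

**TABLE I: Tools used by the privacy proofs.**

| Proof | Population count | Intermediate streams | Composition or likelihood factorization | Post-processing step |
|---|---|---|---|---|
| [1] | yes | yes | yes | implicit |
| [2], main text | no | no | yes | yes |
| This paper | no | no | no | no |

### B. Mixture Decompositions of Randomizers

Writing a private randomizer as a mixture is a known idea. Balle et al. [6] split off a data-independent component to analyze shuffling, and Joseph et al. [7] extend this to simulate interactive local protocols. Equation (1) below is the "clone" decomposition of Feldman et al. [8], in which one user imitates another with some probability. Kairouz et al. [9] simulate private mechanisms from randomized-response bits, and Rogers et al. [5] use that simulation for adaptive composition.

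Our argument is a one-sided form of such a simulation, in which a user imitates her own neighboring stream. It also yields basic composition for pure differential privacy, and may be folklore in that role. We claim only the resulting proof of the streaming theorem.

## III. Problem Settings

### A. Data Streams

There are $n$ users. At slot $t$, user $u_i$ holds a value $x_{i,t}$ in a domain $\Omega$ of size $d$. Her requirement $(w_i,\epsilon_i)$ is public, with $w_i$ a positive integer and $\epsilon_i>0$. A stream prefix $S$ lists all users' values up to some slot.

**Definition 1** (Neighboring Prefixes). Two prefixes of equal length are *neighbors for $u_i$* if they differ only in values of $u_i$, and only within $w_i$ consecutive slots.

Definition 2 of [1] leaves implicit whose values change. They are the protected user's own, as [2, Definition 1] and [4, Definitions 4.1–4.2] make explicit.

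### B. Privacy Definition

A *randomizer* $R$ assigns a distribution $R(x)$ to each $x\in\Omega$. It is *$\eta$-LDP* if $R(x)(A)\le e^{\eta}R(x')(A)$ for all $x,x'$ and all events $A$. The mechanisms of [1] use generalized randomized response (GRR). It returns $x$ with probability $p=e^\eta/(e^\eta+d-1)$ and each other value with probability $q=e^{-\eta}p$, so it is $\eta$-LDP.

In a *reporting protocol*, the server requests reports by any randomized rule based on what it has seen. When asked at slot $t$, user $u_i$ returns a fresh sample from $R_i(x_{i,t})$. The server has no other access to the data. We write $\mathcal M(S)$ for everything the server sees or computes: its random choices, its requests, the reports and the published estimates.

**Definition 2** ($(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP [1]). A protocol satisfies *$\boldsymbol w$-event $\boldsymbol\epsilon$-personalized LDP* if, for every user $u_i$, all neighbors $S,S'$ for $u_i$ and every event $O$,
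$$\Pr[\mathcal M(S)\in O]\le e^{\epsilon_i}\Pr[\mathcal M(S')\in O].$$

Events concerning only the published estimates, or only one user's reports, are special cases.

### C. The Mechanisms

The mechanisms of [1] fix three kinds of positive integers from the public requirements: a sampling size $z$, a recycling period $\tau$, and share numbers $k_i$. User $u_i$ applies GRR with budget $\epsilon_i/k_i$. The server keeps a pool, initially containing all users, and at each slot $t$ acts as follows.

1. It removes $z$ random users from the pool and collects their reports.
2. It may draw a further candidate set from the pool. If it decides to publish a new estimate, it removes these users and collects their reports. Otherwise they stay in the pool and do not report.
3. If $t\ge\tau$, it returns to the pool the users who reported at slot $t-\tau+1$.

The dissimilarity test, the re-perturbation of reports and the estimation are all computations on reports and public parameters. If the pool is ever too small for a draw, we let the server halt. Theorem V.1 excludes this when $2z\tau\le n$.

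**Basic Mechanisms.** PLPD and PLPA take $\tau=\max_i w_i$, $z=\lfloor n/(2\tau)\rfloor$ and $k_i=1$.

**Enhanced Mechanisms.** PLPD⁺ and PLPA⁺ choose $z$ among the numbers $z_i=\lfloor n/(2w_i)\rfloor$, assumed positive, by a procedure called Optimal Population Selection (OPS). The nominal period is $w_{opt}=n/(2z)$, which [1] treats as an integer. Two rules for the shares appear there.

- **Rule A:** $k_i=\lceil w_i/\tau\rceil$. This is the rule in the privacy analysis of [1] (Section V-D and Appendix IX-F), and in the OPS algorithm of [2].
- **Rule P:** $k_i=\lceil z/z_i\rceil$. This is the rule in the pseudocode of [1] (Algorithm 1).

## IV. Privacy Analysis

### A. One Coin per Block

**Theorem IV.1.** *Consider a reporting protocol and positive integers $k_i,\tau_i$ with $k_i\tau_i\ge w_i$ for all $i$. Suppose that each $R_i$ is $(\epsilon_i/k_i)$-LDP and that, whatever answers it receives, the server asks $u_i$ at most once in any $\tau_i$ consecutive slots. Then the protocol satisfies $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP.*

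*Proof.* Let $S,S'$ be neighbors for $u_i$, in which she holds the values $x_t$ and $x'_t$ respectively. Cover the slots where they differ by $k_i$ disjoint blocks of $\tau_i$ consecutive slots, and put $\lambda=e^{-\epsilon_i/k_i}$. By the LDP inequality, $R_i(x'_t)-\lambda R_i(x_t)$ is nonnegative, and its total mass is $1-\lambda$. So there is a distribution $Q_t$ with
$$R_i(x'_t)=\lambda R_i(x_t)+(1-\lambda)Q_t. \tag{1}$$

Toss in advance one independent, hidden coin per block, with heads probability $\lambda$. Run the protocol on $S$ with one change: if $u_i$ is asked at a slot $t$ in a block whose coin shows tails, she answers from $Q_t$. Let $V$ be the server's view.

A block contains at most one request to $u_i$. When that request arrives, the block's coin is therefore unused, and so independent of the run so far. By (1), her answer has law $R_i(x'_t)$ given that run. All other reports concern values on which $S$ and $S'$ agree. Hence $V$ is distributed as $\mathcal M(S')$.

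Conditioned on all coins showing heads, the change never applies, and $V$ is distributed as $\mathcal M(S)$. This condition has probability $\lambda^{k_i}=e^{-\epsilon_i}$. Thus, for every event $O$,
$$\Pr[\mathcal M(S')\in O]\ \ge\ \Pr[V\in O\text{ and all heads}]\ =\ e^{-\epsilon_i}\Pr[\mathcal M(S)\in O].\qquad\square$$

### B. Application to PLDP-IDS

**Theorem IV.2** (Theorems V.3 and IV.2 of [1]). *PLPD⁺ and PLPA⁺ satisfy $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP under Rule A with any period $\tau$, and under Rule P with any period $\tau\ge w_{opt}$. In particular, both rules are covered when $\tau=w_{opt}$. PLPD and PLPA also satisfy $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP.*

*Proof.* A user who reports at slot $t$ is out of the pool until the end of slot $t+\tau-1$. So she is asked at most once in any $\tau$ consecutive slots. The inequality $k_i\tau\ge w_i$ is immediate under Rule A and for the basic mechanisms. Under Rule P,
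$$k_i\tau\ \ge\ \frac{z}{z_i}\cdot\frac{n}{2z}\ =\ \frac{n}{2z_i}\ \ge\ w_i.$$
Apply Theorem IV.1 with $\tau_i=\tau$. □

This completes the proof of the main guarantee.

## V. Population Size and Rounding

**Population Analysis.** Privacy did not depend on the sizes of the candidate sets. These sizes matter for showing that the server never halts. They are as follows.

- *Distribution* (PLPD, PLPD⁺). The size at slot $t$ is $\lfloor (n/2-P_t)/2\rfloor$, where $P_t$ counts the reports collected in Step 2 during the preceding $\tau-1$ slots.
- *Absorption* (PLPA, PLPA⁺). Suppose the last publication was at slot $l$ and used $az$ users, with $l=a=0$ initially. The size at slot $t$ is $z\min(t-l-a+1,\tau)$ if this is positive. Otherwise there is no candidate set.

**Theorem V.1.** *If $2z\tau\le n$, then under either schedule the pool is large enough for every draw.*

*Proof.* See Appendix VIII-A, which shortens the count in [1, Lemma IX.4]. □

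**Rounding Analysis.** When $w_{opt}$ is not an integer, Rule A with $\tau=\lfloor w_{opt}\rfloor$ is private and never halts, by Theorems IV.2 and V.1. This is the choice made in [2]. Rule P does not tolerate the same rounding, so its restriction in Theorem IV.2 cannot be removed.

**Theorem V.2.** *Under Rule P with $\tau=\lfloor w_{opt}\rfloor$, there is a ten-user instance on which the server's view in PLPD⁺ and in PLPA⁺ violates $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP.*

*Proof.* See Appendix VIII-B. □

## VI. Conclusion

Suppose a user's window is covered by $k_i$ blocks, each containing at most one report of budget $\epsilon_i/k_i$. Then her behavior can be generated so that, with probability $e^{-\epsilon_i}$, she acts as if she held a given neighboring stream. This one observation proves the privacy guarantee of PLDP-IDS, whatever schedule and estimator the server uses.

## VII. AI-Generated Content Acknowledgement

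This paper, including its proofs, was written by an AI system.

## VIII. Appendix

### A. Proof of Theorem V.1

*Proof.* Every user missing from the pool during slot $t$ reported in the window $[t-\tau+1,t]$. Step 1 takes at most $\tau z\le n/2$ users in this window. It remains to bound the demand of Step 2 by $n/2$, counting the candidate set at slot $t$ as if it were used.

For distribution, $P_1=0$. If $P_t\le n/2$, then the demand $P_t+\lfloor(n/2-P_t)/2\rfloor$ is at most $n/2$. This demand also bounds $P_{t+1}$, so the claim follows by induction.

For absorption, let the publications in the window occur at slots $t_1<\dots<t_c$ and use $a_1z,\dots,a_cz$ users, where $1\le a_j\le\tau$. If $c\le1$, the demand is at most $\tau z$. Otherwise the schedule gives
$$a_{j-1}+a_j\le t_j-t_{j-1}+1\qquad(2\le j\le c).$$
Use this inequality for $j=2$, and its consequence $a_j\le t_j-t_{j-1}$ for $j\ge3$. Summing gives $\sum_j a_j\le t_c-t_1+1\le\tau$. So the demand is again at most $\tau z\le n/2$. □

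### B. Proof of Theorem V.2

*Proof.* Take $n=10$, $\Omega=\{0,1\}$, a common budget $\epsilon>0$, and windows $w_1=\dots=w_9=2$ and $w_{10}=5$. Then $z_1=\dots=z_9=2$ and $z_{10}=1$.

OPS minimizes the variance in [1, Equation (6)] over $z\in\{1,2\}$. For $d=2$, this variance is
$$\frac{n-z}{z(n-1)}+\left(\frac zn\sum_{i=1}^n\frac1{v(\epsilon/k_i)}\right)^{-1},\qquad v(\eta)=\frac{2e^\eta}{(e^\eta-1)^2}.$$
At $z=1$ it equals $1+v(\epsilon)$. At $z=2$ it is less than $4/9+v(\epsilon)/1.8$. So OPS selects $z=2$, which gives $k_{10}=2$ and $\tau=\lfloor 2.5\rfloor=2$. By Theorem V.1, the server never halts.

Let $S$ and $S'$ be prefixes of length five that agree on the first nine users. Let $u_{10}$ hold 0 throughout $S$ and 1 throughout $S'$. These prefixes are neighbors for $u_{10}$.

With positive probability, $u_{10}$ is drawn in Step 1 at slots 1, 3 and 5, and answers 0 each time. Fix a possible record of all requests and answers in which this happens. Its probability is the product of the probabilities of the individual answers, times the probability that the server makes these requests when fed these answers. Only the three answers of $u_{10}$ contribute different factors under $S$ and $S'$. The ratio of the two probabilities is therefore $(e^{\epsilon/2})^3>e^{\epsilon}$. □
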